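# The sharp smoothness threshold for two-sided Hadamard well-posedness of Pareto problems on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize $m\ge2$ criteria of class $C^k$ over a polytope of dimension $d\ge2$, in the componentwise order. Under $\Gamma_C$-convergence, limits of $\varepsilon$-efficient solutions are known to be weakly $\varepsilon$-efficient. We determine how much smoothness turns this inclusion into convergence of the solution sets for a dense open set of tolerances $\varepsilon$. The threshold is $k=m(d-2)+3$ if $m\le d+1$, and $k=d^2$ if $m\ge d+2$. From the threshold on, convergence holds outside a compact null set of tolerances, with a linear rate for uniform perturbations. With one derivative less, we construct a problem whose ill-posed tolerances are dense in an interval $(0,\varepsilon_0)$.

**Keywords** Vector optimization · Hadamard well-posedness · $\Gamma_C$-convergence · Approximate efficient solutions · Morse–Sard theorem

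## 1 Introduction

Hadamard well-posedness asks that solutions depend continuously on the data; see [5] for the scalar theory. Oppezzi and Rossi [10] introduced $\Gamma_C$-convergence of vector functions and studied approximate minimizers under it. Li and Zhang [8] called a problem extended Hadamard well-posed when, at each small fixed tolerance $\varepsilon$, limits of weak $\varepsilon q$-efficient solutions of the perturbed problems are weak $\varepsilon q$-efficient. Their Theorem 4.1 gives this one-sided inclusion. Their Theorem 4.2 treats $\varepsilon q$-efficient solutions, but enlarges the tolerance in the limit.

One would like equality, no loss of tolerance, and a rate. For convex scalar problems, Attouch and Wets [1] obtained Lipschitz estimates at every positive tolerance. Without convexity, sublevel sets jump at local minimum values; see Daniilidis and Pang [4]. For one criterion in $d$ variables, Morse's theorem [9] confines these values to a compact null set if the criterion is $C^d$. Examples of Whitney's type [6,13] show that Morse's theorem needs this order.

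For several criteria, the approximate solutions are governed by a nonsmooth merit function, studied by Tanabe et al. [12]. Barbet et al. [2] proved a Sard theorem for continuous selections of smooth functions. Rifford [11] and Barbet et al. [3] gave sufficient orders of smoothness for minima of smooth families. These are the closest results known to us. They do not apply directly to the merit function, which is a maximum of minima, and they do not describe the role of the number of criteria.

In this paper we find the exact order for Pareto problems on polytopes. For $d,m\ge2$ put
$$
\kappa(d,m)=\begin{cases} m(d-2)+3, & m\le d+1,\\ d^2, & m\ge d+2.\end{cases}
$$
If $f$ is $C^{\kappa(d,m)}$, all three improvements hold outside a compact null set of tolerances (Theorem 4.1). For a suitable $f$ of class $C^{\kappa(d,m)-1}$, neither result of [8] can be improved in this way on any interval of small tolerances (Theorem 4.2). Thus two criteria need $2d-1$ derivatives, three need $3d-3$, and the growth stops at $d^2$. In Sard's theorem for mappings, by contrast, more components require less smoothness.

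Three ideas are borrowed. Recording several optimal points at once comes from [3,11], polynomial approximation from Yomdin [14], and the use of sums of Cantor sets of critical values from [6]. The main new ingredients are a count of contact points that uses the Pareto order, and a construction in which two criteria label the local minima so that these do not dominate one another.

Section 2 contains the definitions. In Sect. 3 we prove a Sard theorem for the merit function. Section 4 gives the well-posedness theorem and the matching examples.

## 2 Preliminaries and notations

Throughout, $d,m\ge2$, $S\subset R^d$ is a compact convex polytope with nonempty interior, $C=R^m_+$ and $q=(1,\dots,1)$. Inequalities between vectors, including strict ones, hold in every component. A map $f:S\to R^m$ is $C^k$ if it extends to a $C^k$ map on $R^d$. We write $\|g\|=\sup_{x\in S}\max_i|g_i(x)|$. Limits of sets are in the sense of Painlevé–Kuratowski, and $d_H$ is the Hausdorff distance.

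**Definition 2.1** [10] A sequence $g^n:S\to R^m$ *$\Gamma_C$-converges* to $f$ if, for all $x\in S$ and $\eta>0$:

(i) each neighborhood of $x$ in $S$ contains, for all large $n$, a point $x_n$ with $g^n(x_n)\le f(x)+\eta q$;

(ii) on some neighborhood of $x$ in $S$, $g^n\ge f(x)-\eta q$ for all large $n$.

Uniform convergence to a continuous map implies $\Gamma_C$-convergence.

**Definition 2.2** [7] Let $g:S\to R^m$ and $\varepsilon>0$. The set $\mathrm{WEff}(g,\varepsilon)$ consists of the $x\in S$ for which no $y\in S$ has $g(y)<g(x)-\varepsilon q$. The set $\mathrm{Eff}(g,\varepsilon)$ consists of the $x\in S$ for which no $y\in S$ has $g(y)\le g(x)-\varepsilon q$ and $g(y)\ne g(x)-\varepsilon q$.

**Definition 2.3** A tolerance $\varepsilon>0$ is *well-posed* for $f$ if, whenever $g^n$ $\Gamma_C$-converges to $f$,
$$
\mathrm{Lim}_n\,\mathrm{Eff}(g^n,\varepsilon)=\mathrm{Lim}_n\,\mathrm{WEff}(g^n,\varepsilon)=\mathrm{WEff}(f,\varepsilon)=\mathrm{cl}\,\mathrm{Eff}(f,\varepsilon).
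$$
It is well-posed *with a linear rate* if, in addition, there is $L$ such that
$$
d_H(\mathrm{Eff}(g,\varepsilon),\mathrm{Eff}(f,\varepsilon))\le L\|g-f\|
$$
for all $g$ with $\|g-f\|$ small enough, and likewise for $\mathrm{WEff}$.

The merit function [12] of $g$ is $u_g(x)=\sup_{y\in S}\min_i\,(g_i(x)-g_i(y))$. We write $u=u_f$. For continuous $f$, the function $u$ is continuous and $\min u=0$. The definitions give
$$
\{u_g<\varepsilon\}\subset \mathrm{Eff}(g,\varepsilon)\subset\mathrm{WEff}(g,\varepsilon)=\{u_g\le\varepsilon\},\qquad |u_g-u|\le2\|g-f\|. \tag{1}
$$

**Proposition 2.1** *If $f$ is continuous and $\{u\le\varepsilon\}=\mathrm{cl}\{u<\varepsilon\}$, then $\varepsilon$ is well-posed.*

*Proof* Let $g^n$ $\Gamma_C$-converge to $f$. If $u(x)>\varepsilon$, choose $y$ and $\eta>0$ with $f(y)+3\eta q\le f(x)-\varepsilon q$. By (i) at $y$ and (ii) at $x$, a neighborhood of $x$ misses $\mathrm{WEff}(g^n,\varepsilon)$ for large $n$.

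Now let $u(x)+3\eta<\varepsilon$. By (ii), continuity and compactness, $g^n\ge f-2\eta q$ on $S$ for large $n$. The points given by (i) then satisfy $u_{g^n}(x_n)\le u(x)+3\eta<\varepsilon$. Hence the lower limit of $\mathrm{Eff}(g^n,\varepsilon)$ contains $\mathrm{cl}\{u<\varepsilon\}$, and (1) completes the proof. □

*Remark 2.1* A real function on $S$ has at most countably many local minimum values. So a continuous $f$ has at most countably many ill-posed tolerances. The issue is the size of their closure.

**Lemma 2.1** [14,15] *Let $G$ be a real polynomial of degree at most $\ell$ in $n$ variables, and let $r,\gamma>0$. The set $\{G(v):|v|\le r,\ |\nabla G(v)|\le\gamma\}$ can be covered by $N(n,\ell)$ intervals of length $\gamma r$.*

## 3 Critical values of the scalarized problem

Let $f$ be $C^1$. For $x\in S$, let $T_x$ be the linear space parallel to the smallest face containing $x$. Derivatives at $x$ are always taken along $T_x$. If $x'\in S$ is near $x$, then $T_x\subset T_{x'}$, and $x'+v\in S$ for all $v\in T_x$ in a fixed small ball.

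Put
$$
U(z)=\max_{y\in S}\min_i\,(z_i-f_i(y)),\qquad z(x)=f(x)-u(x)q .
$$
Then $U$ is Lipschitz, $u=U\circ f$, and
$$
\text{no } y\in S \text{ satisfies } f(y)<z(x). \tag{2}
$$
Call $y\in S$ a *contact point* of $x$ if $f(y)\le z(x)$. Contact points exist. For each of them put
$$
I(x,y)=\{i:f_i(y)=z_i(x)\},
$$
$$
N(x,y)=\{\xi\in R^m:\ \xi_i=0\text{ for }i\notin I(x,y),\ \ \xi\cdot Df(y)=0\},
$$
$$
\Lambda(x,y)=\{\xi\in N(x,y):\ \xi\ge0,\ \xi\cdot q=1\}.
$$
By (2), $I(x,y)$ is nonempty, and if $I(x,y)=\{i\}$ then $y$ is a local minimizer of $f_i$ on $S$.

A contact point $y$ is *inessential* if $|I(x,y)|\ge2$ and, for some $i\in I(x,y)$, the point $y$ is a local minimizer of $f_i$ and $x$ has a contact point $\tilde y$ with $I(x,\tilde y)=\{i\}$. Otherwise it is *essential*. Since such a $\tilde y$ is essential, every $x$ has an essential contact point.

Let $\Lambda(x)$ be the union of the sets $\Lambda(x,y)$ over essential $y$. Call $x$ *critical* if $\xi\cdot Df(x)=0$ for some $\xi\in\mathrm{conv}\,\Lambda(x)$, and put
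$$
\Sigma=\{u(x):x\text{ is critical}\}.
$$

**Lemma 3.1** (i) *For every contact point $y$ of $x$, the set $\Lambda(x,y)$ is nonempty, and for $h\in R^m$,*
$$
\liminf_{t\downarrow0}\frac{U(f(x)+th)-u(x)}t\ \ge\ \sup_{v\in T_y}\min_{i\in I(x,y)}(h_i-Df_i(y)v)=\min_{\xi\in\Lambda(x,y)}\xi\cdot h. \tag{3}
$$
(ii) *The map $x\mapsto\Lambda(x)$ has a closed graph, and $\Sigma$ is compact.*

*Proof* (i) Testing $U$ with $y+tv$ gives the inequality. The supremum is finite because $U$ is Lipschitz. Linear programming duality gives the equality and the nonemptiness.

(ii) Let $x_n\to x$ and $\xi_n\to\xi$, where $\xi_n\in\Lambda(x_n,y_n)$ and $y_n$ is essential. We may assume $y_n\to y$. Then $\xi\in\Lambda(x,y)$, which suffices if $y$ is essential.

Otherwise take $i$ and $\tilde y$ as in the definition. For large $n$ we have $f_l(\tilde y)<z_l(x_n)$ for all $l\ne i$. So (2) and local minimality give
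$$
z_i(x_n)\le f_i(\tilde y)=f_i(y)\le f_i(y_n)\le z_i(x_n).
$$
Thus $I(x_n,\tilde y)=\{i\}$, $i\in I(x_n,y_n)$, and $y_n$ is a local minimizer of $f_i$. As $y_n$ is essential, $I(x_n,y_n)=\{i\}$. Hence $\xi$ is the unit vector $e_i$, which belongs to $\Lambda(x,\tilde y)$.

By Carathéodory's theorem, $\mathrm{conv}\,\Lambda$ also has a closed graph. Since $T_x\subset T_{x_n}$ for large $n$, the critical points form a compact set. □

**Lemma 3.2** *Let $F:R^n\to R^M$ be $C^k$ and let $Z\subset R^n\times R^M$ be bounded. Assume that:*

(a) *for $(w,c)\in Z$, all components of $F(w)-c$ have the same value $e(w,c)$, and $0$ is an affine combination of the gradients $\nabla F_a(w)$;*

(b) *as $\delta\to0$, $Z$ is covered by $O(\delta^{-k})$ products of a ball of radius $\delta$ and a ball of radius $\gamma(\delta)=o(\delta^k)$.*

*Then $e(Z)$ has measure zero.*

*Proof* After a countable splitting, the coefficients $\lambda_a$ in (a) are bounded. Take one product, with center $(w_0,c_0)$. Let $P$ be the Taylor polynomial of degree $k$ at $0$ of $v\mapsto F(w_0+\delta v)-c_0$. The remainder and its first derivatives are $o(\delta^k)$ on the unit ball, uniformly over the products meeting $Z$. Enlarge $\gamma$ to bound them, and set
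$$
G(v,\lambda_2,\dots,\lambda_M)=P_1(v)+\sum_{a\ge2}\lambda_a(P_a(v)-P_1(v)).
$$
At arguments coming from $Z$, we have $|\nabla G|=O(\gamma)$ and $|G-e|=O(\gamma)$. By Lemma 2.1, each product contributes $O(1)$ intervals of length $O(\gamma)$. The total length tends to zero. □

We shall also use the following consequence of the inverse function theorem.

(R) If a $C^1$ map on an $n$-dimensional space has rank at least $l$ at a point, then near that point the preimage of any ball of radius $O(\delta)$ is covered by $O(\delta^{-(n-l)})$ balls of radius $\delta$.

**Theorem 3.1** *If $f$ is $C^k$ with $k\ge\kappa(d,m)$, then $\Sigma$ has measure zero.*

*Proof* For each critical $x$, choose essential contact points $y^1,\dots,y^p$, with $p$ as small as possible, such that
$$
0\in\mathrm{conv}(V_1\cup\dots\cup V_p),\qquad V_j=\{\xi\cdot Df(x):\xi\in\Lambda(x,y^j)\}.
$$
Call $(x,y^1,\dots,y^p)$ a *configuration*. The $V_j$ are convex, so $0$ is a convex combination $\sum\lambda_jv_j$, where $v_j=\xi^j\cdot Df(x)$ and $\xi^j\in\Lambda(x,y^j)$. By minimality and Carathéodory's theorem, in every such representation the $v_j$ are affinely independent and all $\lambda_j$ are positive.

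Write $I_j=I(x,y^j)$, $N_j=N(x,y^j)$ and $I=\bigcup I_j$. We split the configurations into countably many classes. Within a class, $p$, the sets $I_j$ and the faces of all the points are fixed, as are the discrete choices made below. By the Lindelöf property, it suffices to treat the configurations of a class that lie near a given one.

On the product of the affine hulls of the faces, consider the functions
$$
f_i(x)-f_i(y^j),\qquad i\in I_j,\quad 1\le j\le p. \tag{4}
$$
At a configuration they all equal $u(x)$, and their gradients sum to zero with the weights $\lambda_j\xi^j_i$. So Lemma 3.2(a) holds with $c=0$. We say that a set has *exponent* $s$ if it can be covered as in Lemma 3.2(b) by $O(\delta^{-s})$ pieces. We need an exponent at most $k$.

*Step 1: locating $x$.* Fix $i_0\in I$ and put $\Theta=(f_i-f_{i_0})_{i\in I\setminus\{i_0\}}$ on the face of $x$. Then $\Theta(x)$ is a linear function of $z_I(x)=(z_i(x))_{i\in I}$. The rank $\rho$ of $D\Theta(x)$ is the dimension of
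$$
A=\mathrm{aff}\{Df_i(x):i\in I\}.
$$
Hence $p-1\le\rho\le\min\{d,m-1\}$. If $p\le\rho$, then (R) gives:

(L) $p\le\min\{d,m-1\}$, and once $z_I(x)$ is known within $O(\delta)$, the point $x$ is confined to $O(\delta^{-(d-p)})$ balls of radius $\delta$.

Suppose $p=\rho+1$. Choose $\rho$ components $\sigma$ of $\Theta$ with independent derivatives. Complete them by linear functions $\tau$ to local $C^k$ coordinates $(\sigma,\tau)$ on the face. Countably many such charts suffice. At $x$ we have $\partial_\tau\Theta=0$.

Assume that some pure $\tau$-derivative of $\Theta$ of order at most $k$ is nonzero at $x$. Taking one of least order, we find a $C^1$ function $H=\partial_\tau^\alpha\Theta_i$ with $H(x)=0$ and $\partial_\tau H(x)\ne0$. Then $(\sigma,H)$ has rank $p$, so $p\le d$. Also $\Theta_i$ is not among the components $\sigma$, so $p\le m-1$. Thus (L) holds again.

*Step 2: the rigid case.* In the case left open, $p=\rho+1$ and all pure $\tau$-derivatives of $\Theta$ of orders $1,\dots,k$ vanish at $x$.

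Consider the tuples in $V_1\times\dots\times V_p$ whose convex hull contains $0$. They form a nonempty closed set. Each spans a simplex with $0$ in its interior relative to $A$, so the set is also open. By connectedness,
$$
\text{every tuple in } V_1\times\dots\times V_p \text{ affinely spans } A \text{ and has } 0 \text{ in its convex hull.} \tag{5}
$$

We claim that there is $M$ such that any two configurations of the class near a given one, $(\bar x,\bar y^1,\dots,\bar y^p)$, satisfy
$$
|z_I(x')-z_I(x)|\le M\,|\Theta(\sigma,\tau')-\Theta(\sigma,\tau)|, \tag{6}
$$
where $x=(\sigma,\tau)$ and $x'=(\sigma',\tau')$. If not, there are two sequences of configurations converging to the given one with
$$
t_n=|z_I(x_n')-z_I(x_n)|>0,\qquad \Theta(\sigma_n,\tau_n')-\Theta(\sigma_n,\tau_n)=o(t_n).
$$
We may assume that $(z_I(x'_n)-z_I(x_n))/t_n$ tends to a unit vector $h$.

Suppose $\xi\cdot h>0$ on $\Lambda(\bar x,\bar y^j)$. By the equality in (3), some $v\in T_{\bar y^j}$ has $Df_i(\bar y^j)v<h_i$ for all $i\in I_j$. Then $f(y^j_n+t_nv)<z(x'_n)$ for large $n$, contrary to (2). Exchanging the two sequences excludes $\xi\cdot h<0$ on $\Lambda(\bar x,\bar y^j)$. So for each $j$ there is $\zeta^j\in\Lambda(\bar x,\bar y^j)$ with $\zeta^j\cdot h=0$.

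On the other hand, $\sigma_n'-\sigma_n=O(t_n)$ and
$$
\Theta(x_n')-\Theta(x_n)=\Theta(\sigma'_n,\tau'_n)-\Theta(\sigma_n,\tau'_n)+o(t_n).
$$
Hence $(h_i-h_{i_0})_i$ lies in the range of $D\Theta(\bar x)$. That is, $h_i=Df_i(\bar x)b+s$ for all $i\in I$, with some $b\in T_{\bar x}$ and $s\in R$. The affine function $v\mapsto v(b)+s$ vanishes at the points $\zeta^j\cdot Df(\bar x)$, and so on $A$ by (5). This gives $h=0$, a contradiction, and proves (6).

By (6) and Taylor's formula, $|z_I(x')-z_I(x)|=o(|x'-x|^k)$ uniformly. Apply Lemma 3.2 with $w=x$, $F=(f_i)_{i\in I}$ and $c=z_I(x)$. The exponent is $d\le k$, so this case is settled.

*Step 3: a first count.* From now on (L) holds. Cover the face of each $y^j$ by $O(\delta^{-d})$ balls. A choice of $p$ balls determines $z_I(x)$ within $O(\delta)$. So the configurations have exponent
$$
pd+d-p=d+p(d-1)\le d^2 .
$$
This proves the theorem for $m\ge d+2$. For $m\le d+1$ we have
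$$
d+(m-2)(d-1)=\kappa(d,m)-(d+1-m)\le k, \tag{7}
$$
so only $p=m-1\le d$ remains.

*Step 4: the case $p=m-1$.* We distinguish four cases.

(a) *Some $I_j$ is a singleton $\{i\}$.* Then $z_i(x)$ is a local minimum value of $f_i$. There are countably many of these, so we may fix it. Omit $y^j$ and use the function $f_i(x)-z_i$ in (4). By (L), the exponent is $(p-1)d+d-p$, which is at most $k$ by (7).

(b) *The vector $\bar\xi=\sum\lambda_j\xi^j$ lies in $\sum_{j\ne l}N_j$ for some $l$.* Omit $y^l$ and its functions from (4). Lemma 3.2(a) still holds, because it allows coefficients of either sign. Let $I'=\bigcup_{j\ne l}I_j$. The affine hull of the $Df_i(x)$, $i\in I'$, contains the $p$ affinely independent points $0$ and $v_j$, $j\ne l$. So the differences of these $f_i$ have rank at least $p-1$. By (R), the exponent is $(p-1)d+d-(p-1)$, which is the number in (7).

Now exclude (a) and (b). For each $l$ there is $a^l\in R^m$, orthogonal to all $N_j$ with $j\ne l$, such that $\xi^l\cdot a^l=1$. The vectors $a^1,\dots,a^p$ are independent. Let $\xi^0$ span their orthogonal complement. Then
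$$
\xi^0,\xi^1,\dots,\xi^p\text{ is a basis of }R^m,\qquad N_j\subset\mathrm{span}\{\xi^0,\xi^j\}. \tag{8}
$$
Call $j$ *flat* if all derivatives of orders $1,\dots,k$ of all $f_i$, $i\in I_j$, vanish at $y^j$. For flat $j$ we have $N_j=R^{I_j}$. Since (a) is excluded, (8) then gives $|I_j|=2$ and $\xi^0\in N_j$.

(c) *At most one index is flat.* The points $(z(x),y^1,\dots,y^p)$ solve the equations $f_i(y^j)=z_i$, $i\in I_j$. If $j$ is not flat but $Df_i(y^j)=0$ for all $i\in I_j$, add an equation $H_j(y^j)=0$. Here $H_j$ is a partial derivative of some $f_i$ that is $C^1$, vanishes at $y^j$, and has nonzero gradient there.

In the kernel of the linearized system, the variation $\dot z$ is orthogonal to $\sum_jN_j$. By (8), it has at most one degree of freedom, and none if there is a flat index. Given $\dot z$, each $\dot y^j$ has at most $d-1$ degrees of freedom, or $d$ if $j$ is flat. In either case the kernel has dimension at most $p(d-1)+1$. By (R) and (L), the configurations have exponent
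$$
p(d-1)+1+d-p=m(d-2)+3\le k .
$$

(d) *At least two indices are flat.* By (8), their index sets are distinct pairs with a common element. After renumbering, $I_1=\{1,3\}$ and $I_2=\{2,3\}$. We claim that the triples $(z_1,z_2,-z_3)$ of nearby configurations are totally ordered.

Take two of them, with $z=z(x)$ and $z'=z(x')$. By closeness, $f_i(y^j)<z_i'$ and $f_i(y'^j)<z_i$ for $i\notin I_j$. If $z_3<z_3'$, then (2) forces $z_1\ge z_1'$ and $z_2\ge z_2'$. Up to symmetry, it remains to exclude
$$
z_3=z_3',\qquad z_1<z_1',\qquad z_2>z_2'.
$$
In that event $I(x',y^1)=\{3\}$, so $y^1$ is a local minimizer of $f_3$. Also $I(x,y'^2)=\{3\}$. Hence $y^1$ is inessential for $x$, a contradiction. The claim follows.

By flatness and Taylor's formula, each of $z_1,z_2,z_3$ meets only $O(\delta^{-d})$ intervals of a grid of mesh $\gamma=o(\delta^k)$. The number of grid cubes met by a totally ordered set is at most the sum of these three counts. So the triples meet $O(\delta^{-d})$ cubes.

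Omit $y^1,y^2$, and replace their functions in (4) by $f_i(x)$ with $c_i=z_i$, $i=1,2,3$. By (L), the exponent is $d+(p-2)d+d-p$, as in (a). Lemma 3.2 finishes the proof. □

## 4 Two-sided Hadamard well-posedness of vector optimization problems

**Theorem 4.1** *Let $d,m\ge2$, let $S$ be a $d$-dimensional compact convex polytope, and let $C=R^m_+$. If $f:S\to R^m$ is $C^k$ with $k\ge\kappa(d,m)$, then every $\varepsilon>0$ outside the compact null set $\Sigma$ is well-posed with a linear rate.*

*Proof* Let $\varepsilon\notin\Sigma$ and $u(x)=\varepsilon$. By separation, there are a unit vector $v\in T_x$ and $c>0$ with $\xi\cdot Df(x)v<-c$ for all $\xi\in\Lambda(x)$. By Lemma 3.1(ii), this persists at points of $S$ near $x$.

For $x'$ near $x$, the function $\phi(t)=u(x'+tv)$ is Lipschitz on a fixed interval $[0,t_0]$. Where it is differentiable, (3) with $h=-Df(x'+tv)v$ gives $\phi'(t)\le-c$. Hence $u(x'+tv)\le u(x')-ct$.

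By compactness, there is $L$ such that, for small $\eta>0$, every point of $\{u\le\varepsilon+3\eta\}$ is within $L\eta$ of $\{u\le\varepsilon-3\eta\}$. In particular, Proposition 2.1 applies. If $\|g-f\|=\eta$, then by (1) the sets $\mathrm{Eff}$ and $\mathrm{WEff}$ of both $f$ and $g$ lie between these two sublevel sets. This gives the rate. □

The examples start from functions with many plateaus, built in the manner of [6,13]. A *plateau* is an open ball on which a function is constant. A set is *discrete* if each of its points is isolated in it.

**Lemma 4.1** *Let $e,k,N,K$ be positive integers with $K$ even, $N^e\le K/2$ and $(2N)^k<K$. Put*
$$
B^n=\Big\{\sum_{i=1}^n\alpha_iK^{-i}+\tfrac12K^{-n}:\ \alpha_i\in\{0,\dots,N^e-1\}\Big\},\qquad B=\bigcup_{n\ge1}B^n .
$$
*The sets $B^n$ are disjoint, and $B\subset(0,1)$ is discrete. There is a $C^k$ function $\theta:R^e\to[0,1]$ that takes each value in $B$ on a plateau inside $(0,1)^e$.*

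*Proof* The base-$K$ expansion of a point of $B^n$ ends with the digit $K/2$ in position $n+1$. Accumulation points of $B$ have only digits below $N^e$. This proves the first two assertions.

Write $b_\alpha$ for the number given by the word $\alpha$, and $\alpha^-$ for $\alpha$ without its last letter. Put $b_\emptyset=1/2$ and $Q_\emptyset=[0,1]^e$. Divide $Q_\alpha$ into $N^e$ equal cubes, and let the cubes $Q_{\alpha i}$ be concentric with these and of half the side.

For a word of length $n\ge1$, take a smooth $\chi_\alpha$ with values in $[0,1]$, equal to $1$ on $Q_\alpha$, supported in the interior of the doubled cube, and of $C^k$ norm $O((2N)^{nk})$. Set
$$
\theta=b_\emptyset+\sum_{\alpha\ne\emptyset}(b_\alpha-b_{\alpha^-})\chi_\alpha .
$$
The terms of length $n$ have disjoint supports and coefficients $O(K^{-n})$, so the series converges in $C^k$. Its partial sums take values in $[0,1]$. On $Q_\alpha$, outside the supports of the $\chi_{\alpha i}$, we have $\theta=b_\alpha$. □

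**Theorem 4.2** *Let $d,m,S,C$ be as in Theorem 4.1. There are a map $f:S\to R^m$ of class $C^{\kappa(d,m)-1}$, a $C^\infty$ function $\beta:S\to[0,1]$, a number $\varepsilon_0>0$ and a dense set $E\subset(0,\varepsilon_0)$ such that, for every $\varepsilon\in E$,*
$$
\mathrm{WEff}(f,\varepsilon)\not\subset\mathrm{Limsup}_n\,\mathrm{WEff}(f+\tfrac1n\beta q,\varepsilon), \tag{9}
$$
$$
\mathrm{Liminf}_n\,\mathrm{Eff}(f-\tfrac1n\beta q,\varepsilon)\not\subset\mathrm{cl}\,\mathrm{Eff}(f,\varepsilon). \tag{10}
$$

*Proof* Repeating a criterion changes no solution set, so assume $m\le d+2$. Choose parameters as follows.

- *Case A, $m\le d+1$.* Put $r=m-1$ and $\mu=1$. Let $d_1=d$, let $d_j=d-1$ for $2\le j\le r$, and let $d_j=1$ for $r<j\le d$.
- *Case B, $m=d+2$.* Put $r=d$ and $\mu=m-1$. Let $d_j=d$ for $1\le j\le d$.

In both cases $d_1+\dots+d_d=\kappa:=\kappa(d,m)$. The criteria $\mu$ and $m$ will carry the labels.

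A *bump* on a ball is a smooth function with values in $[0,1]$, supported in the ball and equal to $1$ near its center. For any sequence of bumps $\chi_\nu$, the sum $\sum s_\nu\chi_\nu$ is $C^\infty$ if $|s_\nu|\le2^{-\nu}/\|\chi_\nu\|_{C^\nu}$. All bump coefficients below are taken this small.

*Step 1: a dense set of values.* Let $N=2^\kappa$ and $K=N^\kappa$. Lemma 4.1 with $e=d_j$ and $k=\kappa-1$ gives sets $B^n_j$ and functions $\theta_j$. Put
$$
c_j=N^{d_1+\dots+d_{j-1}}/K,\qquad\text{so that}\quad \textstyle\sum_jc_j\le1 .
$$
Enumerate $\bigcup_nB_1^n\times\dots\times B_d^n$ as $(b^\nu)_{\nu\ge1}$. Every integer in $[0,K)$ has the form $\sum_jKc_j\alpha_j$ with integers $0\le\alpha_j<N^{d_j}$. Applying this digit by digit shows that the numbers
$$
\varepsilon_\nu=\sum_jc_jb^\nu_j
$$
accumulate at every point of $[0,1/K]$. Put $\varepsilon_0=1/K$.

Each number occurs as $b^\nu_j$ for only finitely many $\nu$. So, for each $j$, we can assign pairwise disjoint plateaus of $\theta_j$, with values $b_j^\nu$, to the indices $\nu$.

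In Case A, add small multiples of bumps to $\theta_1$ on these plateaus, and change $b_1^\nu$ and $\varepsilon_\nu$ accordingly. We do this so that the $b_1^\nu$ become pairwise distinct and still form a discrete subset of $(0,1)$. The changes tend to zero, so the accumulation property is kept.

Define
$$
a(x)=\sum_{j\le r}c_jx_j+\sum_{j>r}c_j\theta_j(x_j).
$$
Let $x^\nu_j=b_j^\nu$ for $j\le r$. For $j>r$, let $x_j^\nu$ be the center of the assigned plateau. Then $x^\nu\in(0,1)^d$ and $a(x^\nu)=\varepsilon_\nu$.

*Step 2: labels.* We construct $C^{\kappa-1}$ functions $t^0,\dots,t^r$ on $R^d$, distinct numbers $t_\nu$ forming a discrete subset of $(0,1)$, and points $y^{\nu,j}\in(0,1)^d$, such that for $1\le j\le r$
$$
t^0(x^\nu)=t^j(y^{\nu,j})=t_\nu,\qquad \theta_j=x_j^\nu\ \text{ near } y^{\nu,j}. \tag{11}
$$

In Case A, take $t_\nu=b_1^\nu$, $t^0(x)=x_1$ and $t^1=\theta_1$. Let $y^{\nu,1}$ be the center of the assigned plateau. For $2\le j\le r$, regard $\theta_j$ as a function of $(y_2,\dots,y_d)$ and put $t^j(y)=y_1$. Let $y^{\nu,j}$ consist of $t_\nu$ followed by the center of the assigned plateau.

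In Case B, let $y^{\nu,j}$ be the centers of the assigned plateaus, and let $\chi^j_\nu$ be bumps on them. The points $x^\nu$ are distinct and form a discrete set, so they are the centers of disjoint balls, with bumps $\chi^0_\nu$. Take $t_\nu$ strictly decreasing to zero fast enough, and put $t^j=\sum_\nu t_\nu\chi_\nu^j$.

In both cases put also $t^{r+1}(y)=y_1$.

*Step 3: the pieces of $f$.* For $0\le j\le r+1$ define $G^j:R^d\to R^m$ by $G^j_m=t^j$, $G^j_\mu=-t^j$ and, for $i\notin\{\mu,m\}$,
$$
G^j_i(y)=\begin{cases}-y_i,&j=0,\\-\theta_i(y),&j=i,\\-2,&\text{otherwise.}\end{cases}
$$
In both cases, $G_j^0(y)=-y_j$ and $G_j^j=-\theta_j$ for $1\le j\le r$. Put $z^\nu=G^0(x^\nu)$. By (11), $G^j(y^{\nu,j})\le z^\nu$, with equality in component $j$.

Choose $\rho_\nu>0$ so that the intervals $(t_\nu-2\rho_\nu,t_\nu+2\rho_\nu)$ are disjoint. Let $W_{\nu,j}$ be a ball centered at $y^{\nu,j}$ on which $\theta_j=x^\nu_j$ and $|t^j-t_\nu|<\rho_\nu$. For fixed $j$ these balls are disjoint. Let $w^j$ be a smooth sum of bumps on them, with coefficients in $(0,\rho_\nu)$. Set
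$$
F^0=G^0+aq,\qquad F^j=G^j-w^j\,(q-e_j)\quad(1\le j\le r),\qquad F^{r+1}=G^{r+1}.
$$
For each $\nu$ these maps have three properties.

(P1) *For $j\ge1$, no $y$ satisfies $F^j(y)<z^\nu$.*

Where $F^j=G^j$, components $\mu$ and $m$ sum to zero, as they do for $z^\nu$. On $W_{\nu,j}$ we have $F^j_j=z^\nu_j$. On $W_{\nu',j}$ with $\nu'\ne\nu$, strict inequality in components $\mu$ and $m$ would give $|t^j(y)-t_\nu|<w^j(y)<\rho_{\nu'}$. Then $|t_\nu-t_{\nu'}|<2\rho_{\nu'}$, which is impossible.

(P2) *No $y$ satisfies $F^0(y)\le z^\nu$.*

Otherwise, adding components $\mu$ and $m$ gives $a(y)\le0$. Let $y_j$ be the least of $y_1,\dots,y_r$. Then $y_j\le0$ and $a(y)\ge y_j$. Hence $F_j^0(y)=a(y)-y_j\ge0>z_j^\nu$, a contradiction.

(P3) *For each $x$ in a neighborhood $V_\nu\subset(0,1)^d$ of $x^\nu$, there are $j\ge1$ and $y\in[0,1]^d$ with $F^j(y)\le F^0(x)-\varepsilon_\nu q$, the two sides being different.*

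Put $h=x-x^\nu$ and $s=\sum_{j\le r}c_jh_j$. For small $h$, the right side equals $G^0(x)+sq$. If $s>0$, take $j=r+1$ and $y_1=t^0(x)$. If $s\le0$, let $h_j$ be the least of $h_1,\dots,h_r$, so that $h_j\le s$, and take $y=y^{\nu,j}$. In component $j$ we have $-x_j^\nu\le-x_j+s$. In each other component $i$ we have $F_i^j(y)<z_i^\nu$, and the strict inequality persists for small $h$.

*Step 4: gluing.* Choose disjoint closed cubes $Q_0,\dots,Q_{r+1}$ in the interior of $S$, and identify each affinely with $[-1,2]^d$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. Choose $M>0$ with $F^j\le Mq$ on $[-1,2]^d$ for all $j$. Define
$$
f=\chi F^j+(1-\chi)Mq\ \text{ on }Q_j,\qquad f=Mq\ \text{ elsewhere}.
$$
Let $\beta=\chi$ on $Q_0$ and $\beta=0$ elsewhere. Then $f$ is $C^{\kappa-1}$, and $f\ge F^j$ on $Q_j$.

Regard $x^\nu$ and $V_\nu$ as lying in $Q_0$, so that $f(x^\nu)-\varepsilon_\nu q=z^\nu$. By (P1) and (P2), no $y\in S$ has $f(y)<z^\nu$. Thus $x^\nu\in\mathrm{WEff}(f,\varepsilon_\nu)$. By (P3), $V_\nu$ misses $\mathrm{WEff}(f+\frac1n\beta q,\varepsilon_\nu)$ for every $n$. This proves (9) for $\varepsilon=\varepsilon_\nu$.

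By (P3) again, $V_\nu$ misses $\mathrm{Eff}(f,\varepsilon_\nu)$. Suppose that $f(y)-\frac1n\beta(y)q\le z^\nu-\frac1nq$. If $\beta(y)<1$, then $f(y)<z^\nu$. If $\beta(y)=1$, then $F^0(y)\le z^\nu$. Both are impossible, so $x^\nu\in\mathrm{Eff}(f-\frac1n\beta q,\varepsilon_\nu)$ for every $n$. This proves (10). Take $E=\{\varepsilon_\nu:\nu\ge1\}\cap(0,\varepsilon_0)$. □

**Corollary 4.1** *Let $d,m,S,C$ be as in Theorem 4.1, and let $k\ge1$ be an integer. The well-posed tolerances of every $C^k$ map $f:S\to R^m$ contain a dense open subset of $(0,\infty)$ if and only if $k\ge\kappa(d,m)$.*

*Remark 4.1* (a) By (9), the inclusion in [8, Theorem 4.1] is strict at every $\varepsilon\in E$. By (10), the larger tolerance in [8, Theorem 4.2(ii)] cannot be replaced by $\varepsilon$ there, even after taking the closure. Two fixed sequences, whose differences from $f$ tend to zero in $C^\infty$, serve for all these tolerances.

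(b) Theorem 4.1 extends to a pointed polyhedral cone $\{y:\ell_i(y)\ge0,\ 1\le i\le m\}$ with any interior point $q$. Normalize $\ell_i(q)=1$ and apply the theorem to $(\ell_i\circ f)_i$, which has the same solution sets. Sharpness is asserted only for $R^m_+$.

(c) The threshold is exact for the property in Corollary 4.1. We do not know the least smoothness that gives a linear rate at almost every single tolerance, when these tolerances are not required to form an open set.
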